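\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\scalar}[2]{\langle #1,#2\rangle}
\newcommand{\domain}{\mathcal D}
\newcommand{\range}{\mathcal R}
\newcommand{\N}{\mathcal N}
\newcommand{\E}{\mathcal E}
\newcommand{\Ad}{A^\dag}
\newcommand{\pr}{\pi_{\overline{\range(A)}}}
\newcommand{\pn}{\pi_{\N(A)}}
\newcommand{\Nuc}{\mathfrak N}
\newcommand{\Com}{\mathfrak K}
\newcommand{\Bd}{\mathfrak L}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title[Linear regularization and traces]{Linear regularization of the metric generalized inverse in Banach spaces and the trace of nuclear operators}
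\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A regularization of the metric generalized inverse, in the sense of Math\'e and Hofmann, must recover the minimum norm solution whenever it exists, and its fitted data must converge for every right-hand side. We ask whether this can be done by linear operators. The question reduces to injective operators $A$ with dense range, which we study between real, separable, reflexive spaces of infinite dimension. If both spaces have the approximation property, then $A$ has a linear regularization exactly when all nuclear operators intertwined by $A$ have equal traces. We also characterize, in terms of traces and eigenvalues, the pairs of spaces for which every such $A$ has a linear regularization. Pairs of weak Hilbert spaces qualify, whereas $(L^p,L^q)$ with $1<p,q<\infty$ qualifies only if $p=q=2$. On $\ell^p$, $p\neq2$, we give an explicit counterexample with polynomially decaying singular values. The dichotomy phenomenon alone can always be achieved by finite rank operators if the solution space has the approximation property.
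\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

The subject of this note is the equation
\[
Ax=y
\]
with a bounded linear operator $A\colon X\to Y$ whose range $\range(A)$ need not be closed. The following is assumed throughout.

\begin{assumption}[spaces]\label{ass:spaces}
The Banach spaces $X$ and $Y$ are real, infinite-dimensional, separable and reflexive.
\end{assumption}

If the spaces are also strictly convex, then the metric projections $\pn$ and $\pr$ onto the null-space and onto the closure of the range are single-valued. The \emph{metric generalized inverse} $\Ad$ assigns to each $y$ with $\pr y\in\range(A)$ the solution of least norm of $Ax=\pr y$. Math\'e and Hofmann \cite[Def.~2]{MH} call a sequence of homogeneous maps $R_k\colon Y\to X$ a regularization if
\begin{equation}\label{eq:MH}
R_ky\to\Ad y\quad(y\in\domain(\Ad)),\qquad AR_ky\to\pr y\quad(y\in Y).
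\end{equation}
The second requirement produces their \emph{dichotomy}: $\norm{R_ky}\to\infty$ for every $y\notin\domain(\Ad)$. They prove that Tikhonov's method has both convergence properties if, in addition, $X$ and $Y$ are Radon--Riesz spaces \cite[Thm.~4]{MH}. Outside Hilbert spaces this method is in general nonlinear, even when $\Ad$ is linear, and so is their Landweber iteration. We ask whether the nonlinearity can be avoided.

\begin{definition}[linear regularization]
A \emph{linear regularization} of $A$ is a sequence of bounded linear operators $R_k\colon Y\to X$ that satisfies \eqref{eq:MH}. A \emph{quasi-affinity} is an injective bounded linear operator with dense range.
\end{definition}

\begin{remark}\label{rem:reduction}
If a linear regularization exists, then the pointwise limits $\pn=I-\lim R_kA$ and $\pr=\lim AR_k$ are linear. Suppose conversely that both projections are linear. They have norm at most $2$, and $A$ restricts to a quasi-affinity $A_0\colon\N(\pn)\to\overline{\range(A)}$. If $R_k$ regularizes $A$, then the restriction of $(I-\pn)R_k$ regularizes $A_0$. If $R_k$ regularizes $A_0$, then $R_k\pr$ regularizes $A$. So the question is one about quasi-affinities.
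\end{remark}

For a quasi-affinity strict convexity is irrelevant. We have $\Ad=A^{-1}$ on $\range(A)$, and \eqref{eq:MH} becomes
\begin{align}
R_kAx&\longrightarrow x,\quad x\in X,\label{eq:left}\\
AR_ky&\longrightarrow y,\quad y\in Y.\label{eq:right}
\end{align}
Given \eqref{eq:left}, condition \eqref{eq:right} is equivalent to $\sup_k\norm{AR_k}<\infty$. This bound is familiar from Hilbert space theory \cite[Chapt.~3]{EHN}, where the spectral theorem provides a linear regularization for every $A$.

The classical theory of linear regularizability in Banach spaces, see \cite{Men,Ost}, asks for \eqref{eq:left} only. Under Assumption~\ref{ass:spaces}, that condition can be met as soon as $X$ has the approximation property (AP). We have not found the two conditions studied together. The closest work known to us is on Lidskii's formula, which expresses the trace of a nuclear operator as the sum of its eigenvalues. For absolutely summable eigenvalues, Pisier \cite{Pi} proved it in weak Hilbert spaces, and Johnson and Szankowski \cite{JS} proved it in a larger class. Figiel and Johnson \cite{FJ1,FJ2} related trace conditions of this kind to finite rank approximations of the identity that preserve a subspace or a nest of subspaces. Our problem involves two spaces at once, and no invariant subspace is prescribed.

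Theorem~\ref{thm:criterion} answers the question for a single quasi-affinity between spaces with the AP. A linear regularization exists if and only if $\tr S=\tr T$ for all nuclear operators with $AS=TA$. Theorem~\ref{thm:spaces} characterizes the pairs $(X,Y)$ for which every quasi-affinity has a linear regularization. Both spaces must have the AP, and nuclear operators on them with the same eigenvalues and suitably complete root vectors must have the same trace. This holds for weak Hilbert spaces, and it fails if one of the spaces has a subspace without the AP. In particular, for $1<p<\infty$, $p\neq2$, there are compact operators on $L^p$ whose generalized inverse is linear, and which Tikhonov's method regularizes, but which no sequence of bounded linear operators regularizes.

Section~\ref{sec:single} treats a single operator and the dichotomy, and Section~\ref{sec:all} treats pairs of spaces. Section~\ref{sec:Lp} specializes to $L^p$ and contains the explicit example. The facts that we quote are collected in Appendix~\ref{sec:fund}, and Theorem~\ref{thm:spaces} is proved in Appendix~\ref{sec:proof}.

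\section{A single operator: The trace criterion}\label{sec:single}

We write $\Bd$, $\Com$ and $\Nuc$ for the spaces of bounded, compact and nuclear operators, and $\nu$ for the nuclear norm. Dual spaces and dual operators carry a prime, and $\phi\otimes x$ is the operator $z\mapsto\scalar{\phi}{z}x$.

\subsection{Linear and Lipschitz schemes}

The criterion also covers nonlinear methods that are uniformly Lipschitz stable.

\begin{theorem}\label{thm:criterion}
Let $X$ and $Y$ obey Assumption~\ref{ass:spaces} and have the AP. For a quasi-affinity $A\colon X\to Y$ the following are equivalent.
\begin{enumerate}
\item[(i)] $A$ has a linear regularization.
\item[(ii)] $\tr S=\tr T$ whenever $S\in\Nuc(X)$, $T\in\Nuc(Y)$ and $AS=TA$.
\item[(iii)] $A$ has a linear regularization by finite rank operators with $\norm{R_kA}\le1$ and $\norm{AR_k}\le1$.
\item[(iv)] There are Lipschitz maps $F_k\colon Y\to X$ and $L<\infty$ such that $F_k(Ax)\to x$ for all $x\in X$, and $\Lip(F_kA)\le L$, $\Lip(AF_k)\le L$ for all $k$.
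\end{enumerate}
\end{theorem}

The duality argument below follows Grothendieck \cite{Gr1}, in the manner of \cite{LO,FJ1}. Averaging derivatives over a cube is a device used by Godefroy and Kalton \cite{GK}.

\begin{proof}
(i)$\Rightarrow$(ii). By Proposition~\ref{prop:trace} we have
\[
\tr(R_kAS)=\tr(R_kTA)=\tr(AR_kT).
\]
The left side tends to $\tr S$ and the right side to $\tr T$.

(ii)$\Rightarrow$(iii). Give $\Com(X)\times\Com(Y)$ the maximum norm. Its dual is $\Nuc(X)\times\Nuc(Y)$, and its bidual is $\Bd(X)\times\Bd(Y)$. Consider the subspace
\[
M=\{(RA,AR):\ R\in\Bd(Y,X)\text{ has finite rank}\}.
\]
The value of the functional $(S,-T)$ at the pair belonging to $R=\psi\otimes x$ is $\scalar{\psi}{(AS-TA)x}$. So $(S,-T)$ annihilates $M$ exactly when $AS=TA$, and (ii) says that $(I_X,I_Y)\in M^{\perp\perp}=M''$.

By Goldstine's theorem, $(I_X,I_Y)$ is the weak$^*$ limit of a net in the unit ball of $M$. Testing with rank one operators shows that, along this net, $RAx\rightharpoonup x$ and $ARy\rightharpoonup y$ for all $x$ and $y$. Fix dense sequences $(x_j)$ in $X$ and $(y_j)$ in $Y$. Mazur's theorem, applied in $X^k\times Y^k$, gives $(R_kA,AR_k)$ in the unit ball of $M$ with
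\[
\norm{R_kAx_j-x_j}+\norm{AR_ky_j-y_j}\le1/k,\qquad j\le k.
\]
This proves (iii). The implication (iii)$\Rightarrow$(iv) is trivial.

(iv)$\Rightarrow$(i). Choose linearly independent $e_i\in X$ with dense span and $\sum\norm{e_i}<\infty$. The set $K=\{\sum t_ie_i: 0\le t_i\le1\}$ is compact and the maps $F_kA$ are equicontinuous. Hence
\[
\eta_k:=\sup_{x\in K}\norm{F_k(Ax)-x}\longrightarrow0.
\]
Fix $k$, and let $E_n$ be the span of $e_1,\dots,e_n$. Since $X$ is reflexive, the restriction of $F_k$ to $AE_n$ is differentiable almost everywhere \cite[Chapt.~6]{BL}. Let $R_{k,n}\colon AE_n\to X$ be the mean of its derivative at the points $\sum_{i\le n}t_iAe_i$, $t\in[0,1]^n$. For $x\in E_n$ the three Lipschitz bounds give
\begin{gather*}
\norm{R_{k,n}Ax}\le\Lip(F_k)\norm{Ax},\\
\norm{R_{k,n}Ax}\le L\norm{x},\qquad\norm{AR_{k,n}Ax}\le L\norm{Ax}.
\end{gather*}
Integration in $t_i$ shows that $R_{k,n}Ae_i$, for $i\le n$, is a mean of differences $F_k(A(w+e_i))-F_k(Aw)$ with $w,w+e_i\in K$. Therefore
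\[
\norm{R_{k,n}Ae_i-e_i}\le2\eta_k.
\]
Along a subsequence of the indices $n$, the vectors $R_{k,n}Ae_i$ converge weakly for every $i$. All four estimates pass to the limit. By the first one, the limit extends to an operator $R_k\in\Bd(Y,X)$. The others give $\norm{R_kA}\le L$, $\norm{AR_k}\le L$, and $R_kAe_i\to e_i$ as $k\to\infty$. Since the $e_i$ and the $Ae_i$ have dense spans, \eqref{eq:left} and \eqref{eq:right} follow.
\end{proof}

\begin{remark}\label{rem:blowup}
Suppose that a quasi-affinity $A$ has no linear regularization. Then $\norm{AR_k}\to\infty$ for every sequence in $\Bd(Y,X)$ that satisfies \eqref{eq:left}, because otherwise a subsequence would satisfy \eqref{eq:right}. By the Banach--Steinhaus theorem the residuals $AR_ky-y$ are unbounded for all $y$ in a dense $G_\delta$ set. Also, no $B\in\Bd(Y,X)$ turns the Landweber iteration $R_{k+1}=R_k+B(I-AR_k)$ or the Schulz iteration $R_{k+1}=R_k(2I-AR_k)$, started at $R_0=B$, into a regularization.
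\end{remark}

\subsection{The dichotomy alone}

The trace condition is not needed for the dichotomy itself.

\begin{proposition}\label{prop:dichotomy}
Under Assumption~\ref{ass:spaces}, let $X$ have the AP and let $A\colon X\to Y$ be a quasi-affinity. There are finite rank operators $R_k$ such that $R_ky\to A^{-1}y$ for $y\in\range(A)$, and $\norm{R_ky}\to\infty$ for $y\notin\range(A)$.
\end{proposition}

\begin{proof}
By reflexivity $A'$ is a quasi-affinity. Let $(\psi_j)$ be dense in $Y'$, so that $(A'\psi_j)$ is dense in $X'$. Fix $k$ and a bounded projection $P$ of $X'$ onto the span of $A'\psi_1,\dots,A'\psi_k$. Since $X'$ has the metric approximation property, there is a finite rank operator $Q$ on $X'$ with $\norm Q<2$ and $\norm{(I-Q)P}<1$. After a small perturbation its range lies in $\range(A')$.

Then $Q+(I-Q)P$ fixes $A'\psi_1,\dots,A'\psi_k$. It has the form $A'B_k'$ with a finite rank operator $B_k\colon Y\to X$, and $\norm{B_kA}\le3$. As $A'$ is injective, we get $B_k'A'\psi_j=\psi_j$, that is,
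\begin{equation}\label{eq:moments}
\scalar{\psi_j}{AB_ky}=\scalar{\psi_j}{y},\qquad j\le k,\ y\in Y.
\end{equation}
It follows that $B_kAx\rightharpoonup x$ for all $x$. By Mazur's theorem and separability, suitable convex combinations $R_k$ of $B_k,B_{k+1},\dots$ satisfy \eqref{eq:left}. They still satisfy \eqref{eq:moments}. If $\norm{R_ky}$ does not tend to infinity, then a subsequence of $(R_ky)$ has a weak limit $z$, and \eqref{eq:moments} gives $Az=y$.
\end{proof}

\section{All operators: From traces to eigenvalues}\label{sec:all}

\begin{definition}[property (LR)]
The pair $(X,Y)$ has \emph{property} (LR) if every quasi-affinity $A\colon X\to Y$ has a linear regularization.
\end{definition}

Let $T$ be a compact operator on a real Banach space $Z$. Its eigenvalues are those of its complexification. For $\lambda\neq0$ let $P_\lambda(T)$ be the Riesz projection belonging to $\{\lambda,\bar\lambda\}$. This is a real operator of finite rank, and it vanishes unless $\lambda$ is an eigenvalue. Let $\E(T)\subset Z$ be the closed span of the ranges of these projections. We call $T$ \emph{complete} if $\E(T)=Z$. Two compact operators are \emph{isospectral} if they have the same non-zero eigenvalues with the same algebraic multiplicities.

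The main result removes the operator $A$ from the criterion.

\begin{theorem}\label{thm:spaces}
Under Assumption~\ref{ass:spaces}, the pair $(X,Y)$ has property {\rm(LR)} if and only if
\begin{enumerate}
\item[(a)] $X$ and $Y$ have the AP, and
\item[(b)] $\tr S=\tr T$ for all isospectral $S\in\Nuc(X)$ and $T\in\Nuc(Y)$ such that $S'$ and $T$ are complete.
\end{enumerate}
If {\rm(LR)} fails, then some nuclear quasi-affinity has no linear regularization.
\end{theorem}

The difficulty is that the operators in Theorem~\ref{thm:criterion}(ii) may have no eigenvalues at all. In Appendix~\ref{sec:proof} we show that they can be made complete by a perturbation that preserves both the relation $AS=TA$ and the difference of the traces. Here we draw the consequences.

\subsection{Pairs with property (LR)}

If one space is a Hilbert space, then condition (b) is Lidskii's formula for complete operators.

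\begin{corollary}\label{cor:lidskii}
Under Assumption~\ref{ass:spaces}, the pair $(\ell^2,Y)$ has property {\rm(LR)} if and only if $Y$ has the AP and
\[
\tr T=\sum_n\lambda_n(T)
\]
for every complete $T\in\Nuc(Y)$ whose eigenvalues, counted with multiplicity, are absolutely summable. The pair $(X,\ell^2)$ has property {\rm(LR)} if and only if $X'$ satisfies the same condition.
\end{corollary}

\begin{proof}
By the theorems of Weyl and Lidskii \cite{Si}, a nuclear operator on $\ell^2$ has absolutely summable eigenvalues, and their sum is its trace. So the stated condition implies (b). Conversely, a complete $T\in\Nuc(Y)$ has infinitely many non-zero eigenvalues. If they are absolutely summable, then a normal block diagonal matrix with invertible blocks of order one and two defines an isospectral $S\in\Nuc(\ell^2)$. Both $S$ and $S'$ are complete, and (b) gives the formula. The second assertion is proved in the same way, since $S\mapsto S'$ maps $\Nuc(X)$ onto $\Nuc(X')$ and preserves traces and eigenvalues.
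\end{proof}

Weak Hilbert spaces are recalled in Appendix~\ref{sec:fund}. They include the $2$-convexified Tsirelson space, which contains no isomorphic copy of $\ell^2$. The next proof uses Pisier's growth estimate for Fredholm determinants \cite{Pi}.

\begin{corollary}\label{cor:weak}
Every pair of weak Hilbert spaces obeying Assumption~\ref{ass:spaces} has property {\rm(LR)}. If these spaces are strictly convex, then an arbitrary $A\in\Bd(X,Y)$ has a linear regularization exactly when $\pn$ and $\pr$ are linear.
\end{corollary}

\begin{proof}
Condition (a) holds by Proposition~\ref{prop:det}. Let $S$ and $T$ be isospectral and nuclear. Write $S=\sum a_i\,\phi_i\otimes z_i$ with unit vectors $\phi_i,z_i$ and summable $a_i\ge0$. By \eqref{eq:fredholm} and \eqref{eq:weak},
\[
|D_S(\zeta)|\le\prod_i(1+Ca_i|\zeta|)=\exp(o(|\zeta|)),\qquad|\zeta|\to\infty.
\]
The mean of $\log|D_S|$ over the circle $|\zeta|=r$ is non-negative, since $D_S(0)=1$. So the mean of $\bigl|\log|D_S|\bigr|$ is $o(r)$. The same holds for $D_T$.

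The two determinants have the same zeros. Hence $D_S/D_T=e^h$ with an entire function $h$, and $h'(0)=\tr T-\tr S$. Now
\[
|h'(0)|\le\frac1{\pi r}\int_0^{2\pi}|\operatorname{Re}h(re^{i\theta})|\,d\theta\longrightarrow0
\]
as $r\to\infty$, which proves (b). The last assertion follows from Remark~\ref{rem:reduction}, because \eqref{eq:weak} passes to subspaces and the case of finite rank is trivial.
\end{proof}

\subsection{Pairs without property (LR)}

A subspace without the AP gives rise to a nuclear operator with square zero and trace one; compare \cite{JS,FJ1}. We perturb it to an operator with a complete system of eigenvectors.

\begin{lemma}\label{lem:bad}
Let $Z$ be separable and reflexive with the AP, and suppose that $Z$ or $Z'$ has a closed subspace without the AP. Let $\varepsilon_n>0$ be summable. Then there are $T\in\Nuc(Z)$, numbers $0<\lambda_n\le\varepsilon_n$, and unit vectors $y_n$ with dense span and with biorthogonal functionals $y_n'\in Z'$, such that
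\[
Ty_n=\lambda_ny_n,\qquad\tr T=1+\sum_n\lambda_n.
\]
\end{lemma}

\begin{proof}
Let $U\subset Z$ fail the AP. By Grothendieck's criterion \cite[Vol.~I, Thm.~1.e.4]{LT} there are $u_i\in U$ and $\phi_i\in U'$ with $\sum\norm{\phi_i}\norm{u_i}<\infty$, such that $\sum\scalar{\phi_i}{u_i}=1$ and $\sum\phi_i\otimes u_i$ vanishes on $U$. Extending the $\phi_i$ with the same norms gives $N\in\Nuc(Z)$ with $N^2=0$ and $\tr N=1$. If the subspace lies in $Z'$, we construct such an operator on $Z'$ and take its dual.

Let $(z_j)$ be dense in $Z$. From the list $Nz_1,z_1,Nz_2,z_2,\dots$ delete every vector that lies in the span of its predecessors, and call the remaining vectors $f_1,f_2,\dots$. The spaces $F_n=\operatorname{span}\{f_1,\dots,f_n\}$ have dense union, and $NF_n\subset F_{n-1}$, where $F_0=\{0\}$. Choose $f_n'\in F_{n-1}^\perp$ with $\scalar{f_n'}{f_n}=1$, and choose distinct $\lambda_n\in(0,\varepsilon_n]$ with $\sum\lambda_n\norm{f_n'}\norm{f_n}<\infty$. Then
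\[
T=N+\sum_n\lambda_n\,f_n'\otimes f_n
\]
has the required trace, and $Tf_n\in\lambda_nf_n+F_{n-1}$. So there are unit eigenvectors $y_n$ for $\lambda_n$ such that $y_1,\dots,y_n$ span $F_n$. The projection $P_{\lambda_n}(T)$ fixes $y_n$ and annihilates $y_m$ for $m\ne n$. This provides $y_n'$.
\end{proof}

\begin{theorem}\label{thm:negative}
Under Assumption~\ref{ass:spaces}, suppose that $X$ or $Y$ has a closed subspace without the AP. Then there are nuclear quasi-affinities from $X$ to $Y$ without a linear regularization. Every finite rank operator from $X$ to $Y$ is a norm limit of such quasi-affinities.
\end{theorem}

\begin{proof}
For the existence we may assume, by Theorem~\ref{thm:spaces}, that $X$ and $Y$ have the AP. Suppose first that Lemma~\ref{lem:bad} applies to $Z=Y$. Take a Markushevich basis $(e_n,e_n')$ of $X$ with $\norm{e_n'}=1$, and use the lemma with $\varepsilon_n=2^{-n}/\norm{e_n}$. Put
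\[
A=\sum_n2^{-n}e_n'\otimes y_n,\qquad S=\sum_n\lambda_n\,e_n'\otimes e_n.
\]
Both operators are nuclear. The range of $A$ contains every $y_n$, and $A$ is injective because $A'y_n'=2^{-n}e_n'$. Evaluation at the $e_n$ shows $AS=TA$. Since $\tr T-\tr S=1$, Theorem~\ref{thm:criterion} excludes a linear regularization. If the subspace lies in $X$, we carry out this construction for the pair $(Y',X')$ and pass to the duals of the three operators.

Finally, since $A$ is injective, every finite rank operator from $X$ to $Y$ can be written as $GAH$ with finite rank $G\in\Bd(Y)$ and $H\in\Bd(X)$. For small $t>0$ the operators $G_t=G+tI$ and $H_t=H+tI$ are invertible, and $G_tAH_t\to GAH$ as $t\to0$. A linear regularization $R_k$ of $G_tAH_t$ would give the linear regularization $H_tR_kG_t$ of $A$.
\end{proof}

\section{The case of $L^p$ spaces}\label{sec:Lp}

For $p\ne2$ the space $\ell^p$, and hence $L^p(0,1)$, has a closed subspace without the AP. This goes back to Enflo, Davie and Figiel for $p>2$, and to Szankowski for $p<2$; see \cite[Vol.~I, \S2.d; Vol.~II, \S1.g]{LT}. Theorem~\ref{thm:negative} and Corollary~\ref{cor:weak} now give the following.

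\begin{corollary}\label{cor:Lp}
Let $1<p,q<\infty$. Each of the pairs $(\ell^p,\ell^q)$ and $(L^p(0,1),L^q(0,1))$ has property {\rm(LR)} if and only if $p=q=2$. In all other cases the compact quasi-affinities without a linear regularization are dense in the compact operators.
\end{corollary}

If both exponents differ from $2$, there is an elementary example. It uses telescoping averaged traces, the mechanism of Enflo \cite{En} and Davie \cite{Da}, with the steps taken alternately in the two spaces.

Let $W$ be the rotation of the plane by $2\pi/3$. Let $C_k$, $k\ge0$, be the Kronecker product of a cyclic $3\times3$ permutation matrix with $k$ copies of $W$. This is an orthogonal matrix of size $3\cdot2^k$, with $C_k^3=I$ and trace zero. Hence the symmetric matrix $M_k=C_k+C_k^{\mathsf T}$ has only the eigenvalues $2$ and $-1$, with multiplicities $2^k$ and $2^{k+1}$. Choose an orthogonal matrix $O_k$ with
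\begin{equation}\label{eq:Mk}
M_k=O_k\operatorname{diag}(2I_{2^k},-I_{2^{k+1}})\,O_k^{\mathsf T}.
\end{equation}
Let $\Delta_k=\{2^k,\dots,2^{k+1}-1\}$, and let $M_k$ and $O_k$ act on the coordinates in $\Delta_k\cup\Delta_{k+1}$. Denote by $u_n$ and $v_n$, $n\ge1$, the columns of the infinite orthogonal matrices
\[
\operatorname{diag}(O_0,O_2,O_4,\dots)\quad\text{and}\quad\operatorname{diag}(1,O_1,O_3,\dots),
\]
respectively. We define $A$ by the singular value expansion
\begin{equation}\label{eq:svd}
Ax=\sum_{k\ge0}\ \sum_{n\in\Delta_k}n^{-s}\scalar{u_n}{x}\,v_n.
\end{equation}
For $R\in\Bd(\ell^q,\ell^p)$, the mean filter factor on the $k$-th dyadic block is
\[
\tau_k(R)=2^{-k}\sum_{n\in\Delta_k}n^{-s}\scalar{u_n}{Rv_n}.
\]

\begin{theorem}\label{thm:example}
Let $p,q\in(1,\infty)\setminus\{2\}$ and
\[
s>\gamma:=(\tfrac12-\tfrac1p)_++(\tfrac1q-\tfrac12)_+.
\]
Then \eqref{eq:svd} defines a compact quasi-affinity $A\colon\ell^p\to\ell^q$. There is $\rho=\rho(p,q)\in(0,1)$ such that for all $R\in\Bd(\ell^q,\ell^p)$ and $k\ge0$,
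\begin{equation}\label{eq:filter}
|\tau_k(R)|\le\frac{3\rho^k}{1-\rho}\,\max\{\norm{RA},\norm{AR}\}.
\end{equation}
In particular, $A$ has no linear regularization.
\end{theorem}

\begin{proof}
The $k$-th inner sum in \eqref{eq:svd} has norm $2^{-sk}$ on $\ell^2$, and it involves at most $3\cdot2^k$ coordinates in each space. Its norm from $\ell^p$ to $\ell^q$ is thus at most $2^{-sk}(3\cdot2^k)^\gamma$, so $A$ is compact. Each of the systems $(u_n)$ and $(v_n)$ spans the finitely supported sequences. Since $Au_n=n^{-s}v_n$ and $A'v_n=n^{-s}u_n$, the operator $A$ is a quasi-affinity, and
\[
n^{-s}\scalar{u_n}{Rv_n}=\scalar{u_n}{RAu_n}=\scalar{v_n}{ARv_n}.
\]
The vectors $u_n$ and $v_n$ have at most $3n$ non-zero entries. So these numbers have modulus at most $n^{-s}(3n)^\gamma\norm R$, and $\tau_k(R)\to0$ as $k\to\infty$. By \eqref{eq:Mk},
\[
\tau_k(R)-\tau_{k+1}(R)=
\begin{cases}
2^{-k-1}\tr(RAM_k),&k\text{ even},\\
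2^{-k-1}\tr(ARM_k),&k\text{ odd}.
\end{cases}
\]

Let $r>2$ be the smaller of $\max\{p,p'\}$ and $\max\{q,q'\}$, where $p',q'$ are the conjugate exponents. Put $\rho=\frac12(1+3^{r/2})^{1/r}<1$. Every row and column of $W$ has $\ell^r$-norm $\rho$. Hence every row and column of $M_k$ has $\ell^r$-norm at most $2\rho^k$. For $t\in\{p,q\}$, decompose $M_k$ into its columns if $t>2$, and into its rows if $t<2$. This gives $\nu(M_k)\le6\cdot2^k\rho^k$ on $\ell^t$. Therefore
\[
|\tau_k(R)-\tau_{k+1}(R)|\le3\rho^k\max\{\norm{RA},\norm{AR}\},
\]
and summation from $k$ to infinity yields \eqref{eq:filter}.

For a linear regularization $(R_j)$ the maximum in \eqref{eq:filter} would be bounded in $j$, while $\tau_k(R_j)\to1$ for every $k$. This is impossible for large $k$.
\end{proof}

Operators are often specified by a link condition, which places $\norm{Ax}$ between two weighted norms. On $\ell^p$ with $p\neq2$, such a condition guarantees a linear regularization only if the two weights are equivalent.

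\begin{proposition}\label{prop:link}
Let $1<p<\infty$, $p\neq2$, and $0<a_n\le b_n\le1$. Consider the quasi-affinities $A\colon\ell^p\to\ell^p$ for which there are $c,C>0$ with
\[
c\norm{(a_nx_n)}_p\le\norm{Ax}_p\le C\norm{(b_nx_n)}_p,\qquad x\in\ell^p.
\]
All of them have a linear regularization if and only if $\sup_nb_n/a_n<\infty$.
\end{proposition}

\begin{proof}
If the supremum is finite, then $A=GD$ with $D=\operatorname{diag}(b_n)$ and an automorphism $G$ of $\ell^p$. Let $P_k$ be the projection onto the first $k$ coordinates. Then $R_k=D^{-1}P_kG^{-1}$ is a linear regularization.

Otherwise take $T,\lambda_j,y_j,y_j'$ from Lemma~\ref{lem:bad} for $Z=\ell^p$. Choose $n_1<n_2<\dots$ with $b_{n_j}/a_{n_j}\ge4^j\norm{y_j'}$, and let $\Gamma$ be the set of the remaining indices. Identify the data space with $\ell^p\oplus_p\ell^p(\Gamma)$ and put
\[
Ax=\Bigl(\sum_j2^{-j}b_{n_j}x_{n_j}y_j,\ (b_nx_n)_{n\in\Gamma}\Bigr).
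\]
The range is dense, and the upper bound holds with $C=2$. Applying $y_j'$ to the first component gives $a_{n_j}|x_{n_j}|\le2^{-j}\norm{Ax}_p$, so the lower bound holds with $c=1/2$. Let $S$ be the diagonal operator with entry $\lambda_j$ at $n_j$ and zeros on $\Gamma$. Then $AS=(T\oplus0)A$ and $\tr(T\oplus0)=1+\tr S$. By Theorem~\ref{thm:criterion}, $A$ has no linear regularization.
\end{proof}

\appendix

\section{Fundamentals}\label{sec:fund}

\paragraph{\bf Nuclear operators and traces}
An operator is nuclear if it can be written as $T=\sum\phi_i\otimes z_i$ with $\sum\norm{\phi_i}\norm{z_i}<\infty$. The infimum of these sums is $\nu(T)$. A space has the AP if finite rank operators approximate the identity uniformly on compact sets. It has the metric approximation property if they can be chosen of norm at most one. The following facts are due to Grothendieck \cite{Gr1}; see also \cite[Chapts.~4, 5]{Ry}.

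\begin{proposition}\label{prop:trace}
Let $Z$ and $Z_1$ be reflexive spaces with the AP.
\begin{enumerate}
\item $Z$ and $Z'$ have the metric approximation property.
\item For $T\in\Nuc(Z)$, the number $\tr T=\sum\scalar{\phi_i}{z_i}$ does not depend on the representation, and $\tr T'=\tr T$.
\item The pairing $\tr(UT)$ gives isometric identifications $\Com(Z)'=\Nuc(Z)$ and $\Nuc(Z)'=\Bd(Z)$.
\item $\tr(RB)=\tr(BR)$ for $B\in\Bd(Z,Z_1)$ and $R\in\Nuc(Z_1,Z)$.
\item If a sequence $U_k\in\Bd(Z)$ tends to $I$ pointwise, then $\tr(U_kT)\to\tr T$ for every $T\in\Nuc(Z)$.
\end{enumerate}
\end{proposition}

\paragraph{\bf Markushevich bases}
Every separable infinite-dimensional space has a biorthogonal system $(e_n,e_n')$ such that the $e_n$ have dense span and the $e_n'$ separate points \cite[Vol.~I, \S1.f]{LT}.

\medskip
\paragraph{\bf Determinants and weak Hilbert spaces}
The Fredholm determinant of a nuclear operator $T=\sum\phi_i\otimes z_i$ on a space with the AP is
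\begin{equation}\label{eq:fredholm}
D_T(\zeta)=1+\sum_{n\ge1}(-\zeta)^n\sum_{i_1<\dots<i_n}\det\bigl(\scalar{\phi_{i_k}}{z_{i_l}}\bigr)_{k,l\le n}.
\end{equation}
One of the equivalent definitions of a \emph{weak Hilbert space} in \cite{Pi} is that, for some $C$,
\begin{equation}\label{eq:weak}
\bigl|\det\bigl(\scalar{\phi_k}{z_l}\bigr)_{k,l\le n}\bigr|\le C^n
\end{equation}
for all $n$ and all functionals $\phi_k$ and vectors $z_l$ of norm at most one.

\begin{proposition}\label{prop:det}
The function $D_T$ is entire. Its zeros are the reciprocals of the non-zero eigenvalues of $T$, with orders equal to the algebraic multiplicities \cite{Gr2}. Weak Hilbert spaces are reflexive and have the AP \cite{Pi}.
\end{proposition}

\section{Proof of Theorem~\ref{thm:spaces}}\label{sec:proof}

We start with a lemma on rank one perturbations whose range is prescribed. The resolvent formula in its proof is standard, and so is the use of entire functions in completeness questions; see \cite{Ba} for perturbations of normal operators. Here an extremal choice of the functional makes growth assumptions on the resolvent unnecessary.

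\begin{lemma}\label{lem:feedback}
Let $T$ be a compact operator on a real Banach space $Z$, let $y\in Z$, and let $\varepsilon>0$. There is $\phi\in Z'$ with
\[
\norm\phi\le\varepsilon\quad\text{and}\quad\dist\bigl(y,\E(T+\phi\otimes y)\bigr)\le\varepsilon.
\]
\end{lemma}

\begin{proof}
We may assume $y\ne0$. The function $v(\zeta)=(I-\zeta T)^{-1}y$, with values in the complexification of $Z$, is meromorphic in the plane. Fix $r\ge e^2/\varepsilon^2$ such that $v$ has no pole on $|\zeta|=r$. For a scalar meromorphic function $f$, let $m(f)$ be the mean of $\log|f|$ over this circle. It is finite unless $f\equiv0$. Put
\[
\mu=\sup\bigl\{m(\scalar{\psi}{v}):\ \psi\in Z',\ \norm\psi\le1\bigr\}.
\]
This is a real number, because $v$ is bounded on the circle and $v(0)\neq0$. Choose $\psi_0$ in the unit ball with $m(\scalar{\psi_0}{v})\ge\mu-1$.

For every complex $a$ we have $\int_{-1}^1\log|t-a|\,dt\ge\int_{-1}^1\log|t|\,dt=-2$. Hence
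\[
\frac12\int_{-1}^1\log|1-tw|\,dt\ge\log|w|-1,\qquad w\in\mathbb C.
\]
Insert $w=\varepsilon\zeta\scalar{\psi_0}{v(\zeta)}$ and average over the circle. The integrand is bounded above, so the integrations may be interchanged. We obtain some $t\in[-1,1]$ such that $\phi=t\varepsilon\psi_0$ and $g(\zeta)=1-\zeta\scalar{\phi}{v(\zeta)}$ satisfy
\begin{equation}\label{eq:mean}
m(g)\ge\log(\varepsilon r)+\mu-2.
\end{equation}

Let $T_1=T+\phi\otimes y$. Then $(I-\zeta T_1)v(\zeta)=g(\zeta)y$, and so
\[
(I-\zeta T_1)^{-1}y=v(\zeta)/g(\zeta)
\]
as meromorphic functions. Let $\psi\in Z'$ with $\norm\psi\le1$ annihilate $\E(T_1)$. The principal parts of the left side take values in the root spaces of $T_1$ for non-zero eigenvalues. Thus $h=\scalar{\psi}{v}/g$ is entire, and $h(0)=\scalar{\psi}{y}$. Subharmonicity of $\log|h|$ and \eqref{eq:mean} give
\[
\log|\scalar{\psi}{y}|\le m(h)=m(\scalar{\psi}{v})-m(g)\le2-\log(\varepsilon r)\le\log\varepsilon.
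\]
By the Hahn--Banach theorem, $\dist(y,\E(T_1))\le\varepsilon$.
\end{proof}

\begin{lemma}\label{lem:generic}
Let $A\colon X\to Y$ be a quasi-affinity, $S\in\Com(X)$ and $T\in\Com(Y)$. For all $R$ in a dense $G_\delta$ subset of $\Nuc(Y,X)$, both $(S+RA)'$ and $T+AR$ are complete.
\end{lemma}

\begin{proof}
For $x\in X$, $\psi\in Y'$ and $\delta>0$ consider the sets
\begin{align*}
\mathcal U(x,\delta)&=\{R:\ \dist(Ax,\E(T+AR))<\delta\},\\
\mathcal V(\psi,\delta)&=\{R:\ \dist(A'\psi,\E((S+RA)'))<\delta\}.
\end{align*}
They are open in $\Nuc(Y,X)$. Indeed, let $K$ be compact and $\dist(y,\E(K))<\delta$. Then $\norm{y-Pw}<\delta$ for some $w$, where $P$ is the Riesz projection of $K$ for a region $\{|\lambda|>\sigma\}$, $\sigma>0$, with no eigenvalue on its boundary. This projection depends continuously on the operator near $K$.

The sets are also dense. Replacing $R$ by $R+\phi\otimes x$ adds $\phi\otimes Ax$ to $T+AR$. By Lemma~\ref{lem:feedback}, an arbitrarily small $\phi\in Y'$ moves $R$ into $\mathcal U(x,\delta)$. Replacing $R$ by $R+\psi\otimes z$ adds $z\otimes A'\psi$ to $(S+RA)'$, where $z\in X=X''$. By Lemma~\ref{lem:feedback} on $X'$, an arbitrarily small $z$ moves $R$ into $\mathcal V(\psi,\delta)$.

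Now let $x$ and $\psi$ run through countable dense sets, let $\delta=1,\frac12,\frac13,\dots$, and apply Baire's theorem. The assertion follows because $A$ and $A'$ have dense ranges.
\end{proof}

\paragraph{\bf Sufficiency}
Assume (a) and (b). Let $A$ be a quasi-affinity, and let $S,T$ be nuclear with $AS=TA$. Take $R$ from Lemma~\ref{lem:generic}, and put $S_1=S+RA$ and $T_1=T+AR$. These operators are nuclear, and $AS_1=T_1A$.

Integration of the resolvents gives $AP_\lambda(S_1)=P_\lambda(T_1)A$ for all $\lambda\neq0$. The left side has the rank of $P_\lambda(S_1)$, since $A$ is injective. The right side has the rank of $P_\lambda(T_1)$, since $A$ has dense range. So $S_1$ and $T_1$ are isospectral, and (b) gives $\tr S_1=\tr T_1$. As $\tr(RA)=\tr(AR)$, we conclude that $\tr S=\tr T$. By Theorem~\ref{thm:criterion}, $A$ has a linear regularization.

\medskip
\paragraph{\bf Necessity}
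Assume only that every nuclear quasi-affinity from $X$ to $Y$ has a linear regularization. We derive (a) and (b), which also proves the last sentence of the theorem.

With Markushevich bases $(e_n,e_n')$ of $X$ and $(f_n,f_n')$ of $Y$, and sufficiently small $c_n>0$, the operator $A=\sum c_n\,e_n'\otimes f_n$ is a nuclear quasi-affinity. Let $R_k$ be a linear regularization. The operators $R_kA$ and $AR_k$ are norm limits of finite rank operators, and they tend to the identities uniformly on compact sets. This proves (a).

Let $S,T$ be as in (b). Enumerate the distinct sets $\{\lambda,\bar\lambda\}$ of non-zero eigenvalues, and let $Q_n$ and $P_n$ be the corresponding Riesz projections of $S$ and $T$. The restrictions $S_n=S|_{Q_nX}$ and $T_n=T|_{P_nY}$ have the same characteristic polynomial, but their Jordan structures may differ.

In their real Jordan forms, fill every vacant place of the superdiagonal with a small number $\delta\ne0$. For non-real $\lambda$, fill the block superdiagonal with blocks $\delta I_2$ instead. This keeps the characteristic polynomial and makes the eigenvalues geometrically simple, so both matrices become similar to the same companion matrix. We thus obtain arbitrarily small operators $K_n$ on $Q_nX$ and $L_n$ on $P_nY$ of trace zero, and isomorphisms $G_n\colon Q_nX\to P_nY$, with
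\[
G_n(S_n+K_n)=(T_n+L_n)G_n.
\]
Choose $K_n,L_n$, and then $c_n>0$, so small that the series in
\[
\widetilde S=S+\sum_nK_nQ_n,\qquad\widetilde T=T+\sum_nL_nP_n,\qquad A=\sum_nc_nG_nQ_n
\]
converge absolutely in the nuclear norm. Since $Q_nQ_m=0$ and $P_nP_m=0$ for $n\neq m$, we have $A\widetilde S=\widetilde TA$.

The range of $A$ contains every $P_nY$, so it is dense by the completeness of $T$. If $Ax=0$, then $c_nG_nQ_nx=P_nAx=0$ for all $n$. So $x$ is annihilated by the ranges of the $Q_n'$, which are the Riesz projections of $S'$. The completeness of $S'$ gives $x=0$. Thus $A$ is a nuclear quasi-affinity, and it has a linear regularization. Theorem~\ref{thm:criterion} yields
\[
\tr S=\tr\widetilde S=\tr\widetilde T=\tr T,
\]
which is (b).\qed

\end{document}
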